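# Exploiting Trial-and-Error Learning Beyond Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized matching market where nobody knows their own preferences, acceptors who face trial-and-error proposers can steer play to the acceptor-optimal stable matching. We ask whether this is the most they can obtain, and show that it is not. We give a stationary, completely uncoupled acceptor policy that drives the same proposers to a matching that is Pareto efficient for the acceptors, and that each acceptor weakly prefers to every stable matching. This matching is the outcome of Kesten's efficiency-adjusted deferred acceptance mechanism. The policy rests on one rule: an acceptor stops looking once she holds the best proposer who was available while she was single. The policy can be adopted one acceptor at a time, and each adoption costs the adopter nothing and weakly benefits the other acceptors. A variant converges in polynomial time.

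## I. Introduction

In many two-sided markets, such as online labor platforms, no central matchmaker assigns partners, and participants discover the value of a partner only by working with them. The usual benchmark for these markets is a stable matching, in which no two agents would rather be with each other than with their partners [1]. When preferences are known, simple decentralized dynamics reach one [2], [3].

A growing literature reaches the same benchmark when preferences must be learned. Bandit algorithms bound regret relative to a stable matching [4], [5], and a recent protocol finds an optimal stable matching under two-sided uncertainty without a common clock [6]. Another line of work uses simple rules from learning in games [7]–[9]. In particular, Shah, Ferguson, and Marden [9] introduce *proposer trial-and-error learning* (PTL) and observe that it can be exploited: acceptors with a suitable policy obtain their favorite stable matching.

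All of these results stay within the set of stable matchings. But a group that exploits its opponents has no reason to value stability, and its favorite stable matching can be poor. In a random market with one more acceptor than proposers, every stable matching gives the acceptors an average rank of order at least $n/\ln n$ [10].

Better outcomes are known in centralized markets. Kesten's efficiency-adjusted deferred acceptance mechanism improves one side's optimal stable matching to a Pareto efficient one [11], [12]. Such improvements also arise as equilibria of games with complete information [13], [14]. They require certain agents to give up claims that hurt others without helping themselves, and those agents are identified from the full preference profile. Payoff-based rules for efficiency in general games [15] do not fill the gap. They must be followed by every player, and they maximize a sum of payoffs without protecting individuals. Their vulnerability to a deviating player is studied in [16].

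We therefore ask whether **acceptors who see only their own proposals and payoffs can exploit PTL all the way to their Pareto frontier, with none of them doing worse than in any stable matching.** As [9] notes, unlimited memory or nonstationarity makes questions of this kind uninteresting. We accordingly require a stationary policy with a small state and no shared clock.

Theorem 1 gives such a policy. Against unmodified PTL, it reaches Kesten's outcome in every market and from every initial state. To our knowledge, it is the first uncoupled learning rule for that outcome. In the random market above, it lowers the acceptors' average rank to $O(\ln n)$. Theorem 2 shows that the acceptors need not adopt the policy together, and Theorem 3 gives a variant with polynomial convergence time.

## II. Model

We use the model of [9]. We first define the matching that the acceptors will target, and then describe the repeated interaction.

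### A. Markets and Matchings

A market consists of a set $\mathbf P$ of $n$ proposers ("he") and a set $\mathbf A$ of $m$ acceptors ("she"). Each agent has an injective utility function on the other side together with $\emptyset$. Utilities lie in $[0,1)$, and being unmatched has utility $0$.

We write $\mu_A$ for the partner of $A$ in a matching $\mu$. A proposer and an acceptor form a *blocking pair* if each strictly prefers the other to their partner. A matching with no blocking pair is *stable*.

Write $\nu\succeq\mu$ if every acceptor weakly prefers $\nu$ to $\mu$. An acceptor $A$ is *unimprovable at $\mu$* if $\nu_A=\mu_A$ for every matching $\nu\succeq\mu$. She is then also unimprovable at every such $\nu$. A matching is *efficient* if all acceptors are unimprovable at it.

To *cap* an acceptor at $P\in\mathbf P\cup\{\emptyset\}$ is to delete her pairs with all proposers she strictly prefers to $P$. A matching is stable in a capped market if it uses no deleted pair and all its blocking pairs are deleted. We use two classical facts, which hold with or without caps [1], [17], [18].

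- **(F1)** There is an *acceptor-optimal* stable matching, which is $\succeq$ every stable matching. Deferred acceptance finds it when the acceptors make the offers, one at a time and in any order.
- **(F2)** All stable matchings match the same agents.

Let $\mu^*$ be the acceptor-optimal stable matching without caps, and set $\mu^{(0)}=\mu^*$. For $k=1,\dots,m$, choose an uncapped acceptor who is unimprovable at $\mu^{(k-1)}$ and cap her at her partner there. Let $\mu^{(k)}$ be the acceptor-optimal stable matching under all caps imposed so far. We call $\kappa\triangleq\mu^{(m)}$ the *Kesten matching*.

This is Tang and Yu's description [12] of Kesten's mechanism when everyone consents, with caps in place of removals. Appendix A verifies that $\kappa$ is well defined and efficient, and that $\kappa\succeq\mu^*$.

**Example.** Consider the following rankings.

| Acceptors | Proposers |
|---|---|
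| $A_1: P_1\succ P_2\succ P_3$ | $P_1: A_2\succ A_3\succ A_1$ |
| $A_2: P_2\succ P_1\succ P_3$ | $P_2: A_1\succ A_3\succ A_2$ |
| $A_3: P_1\succ P_2\succ P_3$ | $P_3$: arbitrary |

The only stable matching is $\{A_1P_2,A_2P_1,A_3P_3\}$, so selecting among stable matchings gains nothing. In contrast, $\kappa=\{A_1P_1,A_2P_2,A_3P_3\}$ gives two acceptors their first choices.

### B. Games and Learning

In each timestep $t$, every proposer proposes to one acceptor or to nobody. Each acceptor sees her set $S$ of proposals and accepts at most one. This yields a matching $\mu^t$, and every agent observes their own utility. A policy is *completely uncoupled* if it uses only the agent's own actions and utilities and, for an acceptor, her own proposal sets.

The proposers follow PTL [9] with experimentation rate $\varepsilon$. A proposer stores a mood, a baseline action and a trial action, together with their utilities.

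- A *content* proposer has an acceptor as his baseline, and a *discontent* one has $\emptyset$. In either mood he experiments with a uniformly random acceptor with probability $\varepsilon$, abstains with probability $\varepsilon^2$, and otherwise plays his baseline. If he earns more than his baseline utility, he records the action as his trial action and becomes hopeful. If his baseline acceptor rejects him, he becomes watchful. Otherwise his state is unchanged.
- A *hopeful* proposer repeats his trial action. If accepted, he becomes content with it as his baseline. If rejected, he reverts to being content or discontent with his old baseline.
- A *watchful* proposer plays his baseline. He becomes content if accepted and discontent if rejected.

Throughout, an *initial state* is any state that is consistent with the descriptions of the moods and in which each stored action is paired with its true utility.

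## III. Exploitation Beyond Stability

The stable matchings place no limit on what the acceptors can jointly extract from PTL.

**Theorem 1.** *For all $n$, $m$ and $\delta\in(0,1]$, there is $\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, some stationary, completely uncoupled acceptor policy has the following property. In every market with $n$ proposers and $m$ acceptors, if the acceptors follow this policy and the proposers follow PTL with rate $\varepsilon$, then from every initial state,*
$$\mathbb P[\mu^t=\kappa]>1-\delta\qquad\text{for all }t\ge\varepsilon^{-1.8}.$$

Since $\kappa\succeq\mu^*$, this guarantee is at least as good for every acceptor as that of [9, Theorem 2]. Since $\kappa$ is efficient, no other matching helps one acceptor without hurting another. Known estimates for random markets show that the gain can be large.

**Corollary 1.** *Let $m=n+1$, and let all rankings be independent and uniformly random. With probability tending to one, the average rank that matched acceptors assign to their partners is at least $n/(2\ln n)$ in every stable matching, and at most $3\ln n+1$ in $\kappa$.*

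### Trial-and-Error Learning with Aspirations

We prove Theorem 1 by constructing a policy, ATL⁺, whose analysis appears in the Appendix.

Call a proposer *willing* for $A$ if he strictly prefers her to his current partner. PTL lets an acceptor test this. If she accepts a visitor once, he returns in the next timestep when he is willing. Rejecting him then sends him back to his partner, while accepting him again wins him over.

Under ATL⁺, an acceptor stores the following:

- a *mood*, which is satisfied, restless, searching, or ready;
- a *baseline* $\underline a\in\mathbf P\cup\{\emptyset\}$ and its utility $\underline u$;
- a *trial* proposer $\overline a$ and his utility $\overline u$;
- an *aspiration* $\alpha\in[\underline u,1]$;
- two counters bounded by three, which time her trials and her partner's absences.

A satisfied acceptor has $\alpha=\underline u$, and a restless one has $\alpha>\underline u$. In these two moods, $\underline a$ is her *partner*. A searching or ready acceptor has no partner, and $\underline a$ is her *candidate*. To *leave* means to become searching with $(\underline a,\underline u,\alpha)=(\emptyset,0,0)$. The policy has one parameter $\theta\in(0,1)$ besides $\varepsilon$.

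**Algorithm 1: Acceptor action selection rule**

1. If she is not satisfied, has opened no trial in the previous two timesteps, and $S$ contains someone other than her partner, she accepts one such proposer at random. This *opens a trial*, and she records $(\overline a,\overline u)$.
2. Otherwise, if she is ready, opened a trial with her candidate in the previous timestep, and he is in $S$, she accepts him.
3. Otherwise, she accepts her partner if he is in $S$, and nobody if he is not.

**Algorithm 2: Acceptor state update rule** (executed in order)

1. If she used line 2 of Algorithm 1, or is ready with candidate $\emptyset$, she *picks* her candidate. She becomes satisfied if $\underline u=\alpha$ and restless otherwise.
2. If she did not pick, and opened a trial in the previous timestep:
   - If $\overline a\in S$ and $\overline u>\underline u$, a restless acceptor leaves. A searching or ready acceptor instead sets $(\underline a,\underline u)\leftarrow(\overline a,\overline u)$ and $\alpha\leftarrow\max\{\alpha,\overline u\}$.
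   - If $\overline a\notin S$ and $\overline a$ is her candidate, she sets $(\underline a,\underline u)\leftarrow(\emptyset,0)$.
3. If her partner is a proposer who has been missing from $S$ for three consecutive timesteps, she is *displaced*. She becomes searching with $(\underline a,\underline u)=(\emptyset,0)$ and keeps $\alpha$.
4. With probability $\varepsilon^{1.5}$, her *decision coin* fires. If she is searching, she becomes ready.
5. With probability $\varepsilon^{1.75}$, her *review coin* fires.
   - With probability $1-\theta$, the review is a *probe*: if she is restless, she leaves.
   - With probability $\theta$, it is a *reset*: she sets $\alpha\leftarrow1$ and, if satisfied, becomes restless.

A probe frees one proposer. Restless acceptors who prefer him then free their own partners, and so on, well before anybody picks. If the prober could gain from a cycle of trades, this wave returns to her as a better willing proposer and raises her aspiration. If it does not return, she takes her old partner back and stops competing.

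In the example, a probe by $A_3$ frees only $P_3$, so she becomes satisfied. The next probe by $A_1$ or $A_2$ then produces $\kappa$.

Letting matched agents move before unmatched ones comes from [3]. Breaking a pair in order to climb the stable lattice comes from [8], [9], and aspiration levels have been used in assignment games [19]. The new element is that the aspiration learned during a wave tells an acceptor when she can safely give up her claims.

## IV. Partial Adoption

A satisfied acceptor turns away proposers whom she prefers to her partner. One may therefore suspect that she would do better by leaving this restraint to the others.

Let ATL⁰ be ATL⁺ with the aspiration held at $1$, so that the acceptor is never satisfied. Our second result covers every mixture of the two policies.

**Theorem 2.** *Every market has matchings $\kappa^C$, one for each $C\subseteq\mathbf A$, with the following properties.*

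1. *If the members of $C$ follow ATL⁺ and the other acceptors follow ATL⁰, then the conclusion of Theorem 1 holds with $\kappa^C$ in place of $\kappa$.*
2. *$\kappa^\emptyset=\mu^*$ and $\kappa^{\mathbf A}=\kappa$. Moreover, $\kappa^{C'}\succeq\kappa^C$ whenever $C'\supseteq C$.*
3. *Each acceptor $A$ has the same partner in $\kappa^{C}$ and $\kappa^{C\setminus\{A\}}$.*

Thus a switch from ATL⁰ to ATL⁺ leaves the adopter's long-run partner unchanged and weakly benefits every other acceptor. The case $C=\emptyset$ recovers the guarantee of [9, Theorem 2]. Property 3 is a dynamic counterpart of Kesten's result that consent is costless [11]. It compares these two policies only, and does not say that either is a best response among all policies.

## V. Exploitation in Polynomial Time

Our proof of Theorem 1 takes $\varepsilon$ exponentially small in the market size, because it must undo arbitrary initial aspirations. This cost disappears if the acceptors start *fresh*, that is, searching with baseline $\emptyset$ and aspiration $1$.

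For this setting, replace the reset in Algorithm 2 by a *lock*. A satisfied acceptor who locks accepts only her partner from then on and never updates her state again. A lock has no effect in the other moods.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds for every market, every $\delta\in(0,1]$, and every*
$$\varepsilon\le\varepsilon_1\triangleq\left(\frac{\delta}{c(n+m)}\right)^{40}.$$
*Let the proposers follow PTL with rate $\varepsilon$ from any initial state. Let the acceptors start fresh and follow ATL⁺ with locks, for a suitable $\theta=\theta(m,\delta)$. Then $\mathbb P[\mu^t=\kappa]>1-\delta$ for all $t\ge\varepsilon^{-1.8}$.*

For $\varepsilon=\varepsilon_1$, the convergence time is polynomial in $n$, $m$ and $1/\delta$, and does not depend on the gaps between utilities. We have not optimized the exponent. Only $O(m^2\log(2m/\delta))$ reviews are needed, and the rest of the bound pays for keeping random events apart.

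## VI. Conclusion

We have shown that acceptors facing trial-and-error proposers can reach their Pareto frontier while guaranteeing each member her best stable partner. A common stationary policy suffices, and it only compares the acceptor's own payoffs. An acceptor can learn whether her claims are useless by releasing her partner and watching who becomes available.

Two questions remain open. The first is whether one equally simple policy can combine arbitrary initial states with polynomial time. The second is what happens when both sides try to move beyond stability at once.

## Appendix

We first collect the facts we need about capped markets. We then reduce the learning process to a sequence of rounds, and analyze those rounds to prove the theorems.

### A. Capped markets

Claims 1.1 and 1.2 are essentially contained in [11], [12]. We prove them in the form used here. We repeatedly use the observation that a stable matching remains stable under additional caps, provided it uses no newly deleted pair.

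**Claim 1.1.** *Every matching $\nu\succeq\mu^*$ matches the same agents as $\mu^*$. The construction of $\kappa$ can always be completed, and it yields an efficient matching $\kappa\succeq\mu^*$.*

*Proof.* If $\nu$ used a proposer who is unmatched in $\mu^*$, he and his partner in $\nu$ would block $\mu^*$. Also, $\nu$ matches every acceptor whom $\mu^*$ matches. Counting gives the first statement.

By the observation and (F1), $\mu^{(k)}\succeq\mu^{(k-1)}$ at each step. Hence capped acceptors keep their partners and remain unimprovable.

It remains to find an uncapped, unimprovable acceptor at step $k$. An unmatched one qualifies by the first statement, so suppose that all uncapped acceptors are matched. Run deferred acceptance with the capped acceptors moving first. They are never rejected. The last offer is therefore made by an uncapped acceptor $A$ and causes no rejection, so its recipient $P$ has received no other offer. Thus no other uncapped acceptor prefers $P$ to her partner.

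A matching $\nu\succeq\mu^{(k-1)}$ must match $P$. It cannot give him to a capped acceptor or to another uncapped one, so it gives him to $A$. Hence $A$ is unimprovable. After $m$ steps, all acceptors are unimprovable. ∎

Fix one run of the construction. For $F\subseteq\mathbf A$, let $M_F$ be the market in which each $A\in F$ is capped at $\kappa_A$. Let $D(F)$ be its acceptor-optimal stable matching.

**Claim 1.2.** *If $F\subseteq F'$, then $\mu^*\preceq D(F)\preceq D(F')\preceq\kappa$. Every stable matching of $M_F$ matches the same agents as $\mu^*$. The matching $\kappa$ does not depend on the choices made in its construction.*

*Proof.* Number the acceptors in the order in which they were capped, and put $F_k=\{A_1,\dots,A_k\}$. Then $\mu^{(k)}=D(F_k)$.

Since $\mu^{(k-1)}\preceq\kappa$, the matching $\mu^{(k-1)}$ is stable in $M_{F\cup F_{k-1}}$. Hence $D(F\cup F_{k-1})\succeq\mu^{(k-1)}$. Because $A_k$ is unimprovable at $\mu^{(k-1)}$, the matching $D(F\cup F_{k-1})$ gives her $\kappa_{A_k}$. It is therefore stable in $M_{F\cup F_k}$, so
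$$D(F\cup F_{k-1})\preceq D(F\cup F_k).$$
Chaining these inequalities gives $D(F)\preceq D(\mathbf A)=\kappa$.

It follows that $D(F)$ is stable in $M_{F'}$, which gives monotonicity. In particular, $\mu^*=D(\emptyset)$ is stable in $M_F$, and (F2) gives the second statement.

Finally, an acceptor $A$ who is unimprovable at $D(F)$ has partner $\kappa_A$ there. By induction, every run of the construction caps each $A$ at $\kappa_A$. ∎

For $C\subseteq\mathbf A$, define
$$\Phi_C(F)=\{A\in C: A\text{ is unimprovable at }D(F)\}.$$
By Claim 1.2, $\Phi_C(F)$ is increasing in both $F$ and $C$. The iterates $\Phi_C^k(\emptyset)$ therefore increase to a fixed point $F^C=\Phi_C^m(\emptyset)$. Set $\kappa^C=D(F^C)$. Every $A\in F^C$ is unimprovable at $\kappa^C$ and has $\kappa^C_A=\kappa_A$.

**Claim 1.3.** *Properties 2 and 3 of Theorem 2 hold.*

*Proof.* The set $F^C$ increases with $C$, and $F^\emptyset=\emptyset$. By induction, $\Phi_{\mathbf A}^k(\emptyset)\supseteq F_k$, so $F^{\mathbf A}=\mathbf A$. This gives Property 2.

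The iterations for $C$ and $C\setminus\{A\}$ coincide until $A$ enters the former. If she never enters, the two matchings are equal. Otherwise she is unimprovable at $D(F)$, where $F$ is the last iterate before she enters. Both matchings are $\succeq D(F)$, so they give her the same partner. ∎

### B. From timesteps to rounds

Put $N=n+m$, and assume that $\varepsilon\le\varepsilon_1$ with $c$ sufficiently large.

Sample all experiments, abstentions and coins in advance, independently across agents and timesteps. A hopeful or watchful proposer ignores his sample. An *event* is a sampled experiment or abstention, or a coin that fires.

A state is *aligned* if the following conditions hold:

- every proposer is content or discontent;
- $P$ has baseline $A$ exactly when $A$ has partner $P$;
- no trial was opened in the last two timesteps, and no absence is being counted.

An aligned state defines a *current matching*. This matching is realized in every timestep until the next event. Willingness and blocking pairs refer to it.

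**Claim 2.1.** *From any state, the process becomes aligned within $40N$ timesteps if no event occurs.*

*Proof.* After the first timestep, no proposer is hopeful. Each proposer's baseline changes at most twice: once to his trial action and once to $\emptyset$. Each acceptor's mood changes at most twice: once by picking and once by starting to search. Within $40N$ timesteps there is thus a stretch of ten with no hopeful proposer and none of these changes.

The proposal sets are constant in this stretch. A proposer who is not the acceptor's partner is accepted at most once in any three consecutive timesteps. He would be rejected twice in a row and become discontent, so there is no such proposer. Likewise no partner is absent, since this would cause a displacement. Hence no trial is opened, every partner is accepted, and the state becomes aligned. ∎

**Claim 2.2.** *Suppose that a single event occurs in an aligned state and no other event occurs in the next ten timesteps. Then the state is aligned again by the end of them. Moreover:*

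1. *If $P$ experiments with an acceptor $A$ who is neither satisfied nor his partner, she opens a trial. He returns in the next timestep exactly when he is willing for her. All other experiments and abstentions have no effect.*
2. *The current matching changes only through leaves and picks. A leave makes the acceptor's former partner unmatched. A pick of $P$ matches him to the picker and displaces his former partner.*

*Proof.* Let $P$ experiment with such an $A$ at time $s$. She accepts him, and he becomes hopeful exactly when he is willing. Her partner, if any, becomes watchful, is accepted at $s+1$, and is content again.

If $A$ does not pick $P$ at $s+1$, he is back at his baseline by $s+2$. His partner misses him at most twice and is not displaced. If $A$ picks him, he adopts her as his baseline, and his former partner is displaced at $s+2$.

An acceptor who leaves is searching, and so accepts her former partner at most once in any three timesteps. He becomes discontent within four timesteps. She may record him as her candidate in the meantime, and he is indeed willing once he is unmatched.

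Any other experiment or abstention causes at most one absence and no change of mood. Coins affect the matching only through a leave, or through a pick of $\emptyset$. In each case the counters clear within the ten timesteps. ∎

Set
$$L=\lceil\varepsilon^{-1.05}\rceil,\qquad L'=\lceil\varepsilon^{-1.55}\rceil,\qquad\Lambda=20mL,\qquad\Lambda'=10nmL'.$$
Our bound on $\varepsilon$ gives $50N\le L$ and $2\Lambda\le L'$. Call the samples *orderly up to $t$* if the following hold in $[1,t]$.

- **(O1)** Events are at least $50N$ timesteps from each other and from the endpoints.
- **(O2)** Coins that fire are at least $2\Lambda$ timesteps from each other and from the endpoints.
- **(O3)** Reviews are at least $\Lambda'$ timesteps from each other and from the endpoints.
- **(O4)** Any $L$ consecutive timesteps contain an experiment by each proposer with each acceptor.
- **(O5)** In any $L'$ consecutive timesteps, each acceptor's decision coin fires.

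**Claim 2.3.** *For each $t\le\varepsilon^{-1.85}$, the samples are orderly up to $t$ with probability at least $1-\delta/4$.*

*Proof.* Suppose that the expected number of events of some kind per timestep is at most $\rho$. A spacing requirement $d$ for those events then fails with probability $O(td\rho^2+d\rho)$.

Take $\rho=2N\varepsilon$, $2m\varepsilon^{1.5}$ and $m\varepsilon^{1.75}$ for (O1), (O2) and (O3). Their failure probabilities are $O(N^3\varepsilon^{0.15})$, $O(N^3\varepsilon^{0.1})$ and $O(N^4\varepsilon^{0.1})$.

Each of (O4) and (O5) fails with probability at most $tnm\exp(-\varepsilon^{-0.05}/m)$. This is $O(\varepsilon)$, because $N\le\varepsilon^{-0.025}$. The total is $O(N^4\varepsilon^{0.1})=O(\delta^4/c^4)$. ∎

A *rest state* is an aligned state in which every acceptor is satisfied or restless, and no restless acceptor belongs to a blocking pair.

**Claim 2.4.** *Suppose that the samples are orderly up to $t$. Then the process reaches a rest state before the first review and after each review, and $\mu^t$ is the matching of the last rest state. After the reviewer has acted, each review produces a* round *with two stages.*

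1. *Restless acceptors who belong to blocking pairs leave, one at a time, until there are none. At the end of this stage, every acceptor who has left, including a probing reviewer, has aspiration at least her utility for each unmatched proposer.*
2. *While some acceptor is searching, one of them picks her favorite willing proposer, or $\emptyset$ if none is willing. In this stage nobody leaves, and no proposer becomes newly willing for any acceptor. At the end, only acceptors who were satisfied throughout the stage can belong to blocking pairs.*

*Proof.* By (O1) and Claims 2.1 and 2.2, every event occurs in an aligned state.

Call an aligned state *quiet* if nobody is ready, no restless acceptor belongs to a blocking pair, and every candidate is the acceptor's favorite willing proposer (or $\emptyset$ if there is none). Experiments have no lasting effect in a quiet state.

We first show that, without coins, any aligned state becomes quiet within $\Lambda$ timesteps. By (O4), each block of $2L$ timesteps contains a completed experiment for every pair. Each acceptor's mood changes at most twice. Among $6m+3$ blocks there are therefore three consecutive blocks with no change of an acceptor's mood, and hence with a constant current matching.

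In the first of these blocks, a restless acceptor in a blocking pair would leave, so there is none. Also, every unwilling candidate is dropped or replaced. In the second, every searching or ready acceptor finds her favorite willing proposer. In the third, a ready acceptor would pick, so there is none. The state is now quiet.

By (O2), every coin therefore fires in a quiet state. After a review, nobody is ready, so the passage to the next quiet state is Stage 1. The bound on aspirations holds because unmatched proposers are willing for everyone and $\alpha\ge\underline u$.

When a searching acceptor's decision coin fires in a quiet state, she picks her favorite willing proposer. A pick makes no proposer worse off, so nobody becomes newly willing. Consequently the picker belongs to no blocking pair while she keeps her partner, and the same remains true of every restless acceptor. This gives Stage 2.

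Each pick either strictly improves a proposer or ends an acceptor's search with $\emptyset$. There are thus at most $m(n+1)$ picks. By (O5), the round ends within $\Lambda+m(n+1)(L'+\Lambda)\le\Lambda'/2$ timesteps.

The same argument leads from the first quiet state to a rest state. By (O3), all these passages finish before the next review or time $t$. By (O1), the current matching is realized at time $t$. ∎

### C. Proof of Theorems 1 and 2

By Claim 1.3, it suffices to prove Property 1 of Theorem 2. Fix $C$.

Call a rest state *sound* if every satisfied acceptor $A$ belongs to $F^C$ and has partner $\kappa_A$. Suppose that a sound state has matching $\nu$ and satisfied set $F$. Then $\nu$ is stable in $M_F$. By Claim 1.2, it matches the same agents as $\mu^*$, and
$$\nu\preceq D(F)\preceq\kappa^C.\tag{1}$$

For a round that starts in a sound state, we use the following notation:

- $\nu$ and $\nu'$ are the matchings before and after the round;
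- $F$ is the satisfied set just after the reviewer acts;
- $R$ is the set of acceptors who leave, including the reviewer if she does.

We say that $A$ *envies* $B$ if she strictly prefers $\nu_B$ to $\nu_A$.

**Claim 3.1.** *Let $\lambda\succeq\nu$ be a matching that matches the same agents as $\nu$ and agrees with it on $F$. For every $A\in R$, either $\lambda_A=\emptyset$ or $\lambda_A$ is unmatched after Stage 1.*

*Proof.* This is clear if $\lambda_A=\nu_A$. Otherwise $A$ lies on a cycle of acceptors in which each receives, under $\lambda$, the partner that the next one has in $\nu$. All of them are outside $F$, and each envies the next.

An acceptor outside $F$ who envies a member of $R$ must herself leave in Stage 1. Going backward around the cycle from $A$ shows that the whole cycle lies in $R$. In particular, the acceptor who held $\lambda_A$ has left. ∎

**Claim 3.2.** *Every round that starts in a sound state ends in a sound state.*

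*Proof.* Let $F'\subseteq F$ consist of the members who are never displaced. By Claim 2.4, $\nu'$ is stable in $M_{F'}$. Hence $\nu'\preceq\kappa^C$.

Let $A$ be satisfied at the end of the round. Then $A\in C$, and her final aspiration equals $U_A(\nu'_A)$, where $U_A$ is her utility function.

*Case 1: $A\in F$.* She has not left, so her aspiration is at least $U_A(\kappa_A)$. Since $\nu'\preceq\kappa$, we have $\nu'_A=\kappa_A$. She belongs to $F^C$ by assumption.

*Case 2: $A\notin F\cup R$.* After Stage 1, her aspiration exceeds $U_A(\nu_A)$, and no proposer she prefers to $\nu_A$ is willing. Both facts persist in Stage 2. She cannot become satisfied, so this case does not occur.

*Case 3: $A\in R$.* Take any matching $\lambda\succeq\kappa^C$. It satisfies $\lambda\succeq\nu$ by (1), and it matches the same agents as $\nu$ by Claim 1.1. It agrees with $\nu$ on $F$, because members of $F^C$ are unimprovable at $\kappa^C$. Claims 3.1 and 2.4 show that $A$'s aspiration is at least $U_A(\lambda_A)$. Hence
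$$U_A(\lambda_A)\le U_A(\nu'_A)\le U_A(\kappa^C_A)\le U_A(\lambda_A).$$
All three partners therefore coincide. Since $\lambda$ was arbitrary, $A$ is unimprovable at $\kappa^C$. Thus $A\in\Phi_C(F^C)=F^C$ and $\nu'_A=\kappa_A$. ∎

**Claim 3.3.** *Suppose that a restless acceptor $A$ probes in a sound state. Then nobody outside $R$ is displaced, and every $B\in R$ ends with a partner at least as good as $D(F)_B$. If $A\in C$ and $A$ is unimprovable at $\nu$, she ends the round satisfied.*

*Proof.* Let $\lambda=D(F)$. By (1) and Claim 1.2, it meets the hypotheses of Claim 3.1. We show by induction over the picks that each picker $B$ obtains at least $\lambda_B$ and displaces nobody outside $R$. In particular, all pickers belong to $R$.

Suppose that $P=\lambda_B$ is a proposer who is not willing when $B$ picks. He was unmatched after Stage 1, so he has been picked by some $B'\in R$ whom he prefers to $B$. By induction, $B'$ weakly prefers $P$ to $\lambda_{B'}$. The preference is strict because $\lambda_{B'}\ne P$. Then $(P,B')$ blocks $\lambda$, although $B'\notin F$. This contradicts the stability of $\lambda$ in $M_F$.

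Thus $B$ obtains at least $\lambda_B$, and hence at least $\nu_B$. If she picked the partner of an acceptor outside $R$, then she and that proposer would have blocked $\nu$. This is impossible, since she was restless in a rest state. The induction is complete.

For the last statement, note that each member of $R\setminus\{A\}$ left because she envied an earlier member. If $A$ envied a member of $R$, there would be an envy cycle through $A$. Trading along it would contradict her unimprovability.

Hence every proposer whom $A$ prefers to $\nu_A$ keeps his partner and remains unwilling throughout the round. After she leaves, her aspiration never exceeds $U_A(\nu_A)$. Her final partner is worth at least this much, so she is satisfied. ∎

A *sweep* is a sequence of consecutive reviews, all of them probes, in which every acceptor is the reviewer at least once.

**Claim 3.4.** *From a sound state, $2m+1$ consecutive sweeps lead to the matching $\kappa^C$ and the satisfied set $F^C$. Further probes preserve both.*

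*Proof.* A probe by a satisfied acceptor changes nothing. By Claims 3.2 and 3.3, probes preserve soundness, never shrink the satisfied set, and never worsen an acceptor's partner.

Suppose that the satisfied set contains $G$ at the start of a sweep. At her review, each acceptor $A$ either is satisfied with $\kappa_A$ or obtains at least $D(G)_A$, by Claims 3.3 and 1.2. After the sweep, the matching is therefore $\succeq D(G)$. From then on every member of $\Phi_C(G)$ is unimprovable, so all of them are satisfied after the next sweep.

After $2m$ sweeps, the satisfied set thus contains $\Phi_C^m(\emptyset)=F^C$. After one more, the matching is $\succeq\kappa^C$. Soundness and (1) give equality in both statements. ∎

**Claim 3.5.** *From any rest state, a sequence of at most $3m^2$ resets leads to a sound state. Each reset can be chosen as a function of the current rest state.*

*Proof.* Call a satisfied acceptor *exposed* if she belongs to a blocking pair. If some satisfied acceptor is not exposed, reset her. She becomes restless, and nothing else changes.

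If all satisfied acceptors are exposed, reset any one of them. By Claim 2.4, everyone who is exposed after that round was satisfied throughout it. The number of exposed acceptors therefore strictly decreases.

There are at most $m$ resets of the second kind, and at most $m$ consecutive resets of the first kind. After at most $m+m(m+1)\le3m^2$ resets, nobody is satisfied. Such a state is sound. ∎

We now complete the proof. Set
$$K=3m\left\lceil m\ln\frac{24m^2}{\delta}\right\rceil,\qquad\theta=\frac{\delta}{8K},\qquad K'=3m^2\left\lceil\Big(\frac m\theta\Big)^{3m^2}\ln\frac8\delta\right\rceil,$$
and let $T=\lceil\varepsilon^{-1.8}\rceil$.

For counting purposes, if several reviews occur in one timestep, retain one of them at random. This makes no difference for orderly samples. Each review then has a uniformly random reviewer and is a reset with probability $\theta$, independently of the past and of all review times. Each of the following four failures has probability at most $\delta/8$.

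- **(a)** *Fewer than $K+K'$ reviews occur by time $T$.* Their number is binomial with mean at least $m\varepsilon^{-0.05}/2$. Chebyshev's inequality gives the bound for all $\varepsilon$ below some $\varepsilon_0(n,m,\delta)\le\varepsilon_1$.
- **(b)** *No block of $3m^2$ reviews among the first $K'$ follows the rule of Claim 3.5.* Extend that rule arbitrarily to states where it prescribes nothing. Given the past, each block follows it with probability at least $(\theta/m)^{3m^2}$.
- **(c)** *The last $K$ reviews before $T$ include a reset.* This has probability at most $K\theta$.
- **(d)** *When those $K$ reviews are split into $3m$ equal blocks, some block misses an acceptor.* This has probability at most $3m^2e^{-K/(3m^2)}$.

By Claim 2.3, with probability at least $1-3\delta/4$ the samples are orderly up to $T$ and none of these failures occurs. In that case, Claims 3.5 and 3.2 show that all rest states from round $K'$ onward are sound. The last $K$ rounds form $3m\ge2m+1$ sweeps. Claims 3.4 and 2.4 give $\mu^T=\kappa^C$.

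This bound holds for every initial state, and the policies are stationary. For $t\ge T$, apply it to the state at time $t-T$. ∎

### D. Proof of Theorem 3

Take $C=\mathbf A$, with $K$, $\theta$ and $T$ as above, and put $T'=\lfloor\varepsilon^{-1.85}\rfloor$. For a sufficiently large absolute constant $c$, each of the following fails with probability at most $\delta/8$.

- At least $K$ reviews occur by time $T$. Their mean number is at least $mc^2N^2/(2\delta^2)\ge\max\{2K,32/\delta\}$, so Chebyshev's inequality applies.
- The first $K$ reviews are all probes, as in (c).
- Each of their $3m$ blocks includes every acceptor, as in (d).
- Every acceptor has a lock review in $(T,T']$. The failure probability is at most $m\exp(-\theta\varepsilon^{-0.1}/2)$, and $\theta\varepsilon^{-0.1}\ge c^4N^4/(8K\delta^3)$.

Fix $t\ge T$. Suppose that these four statements hold and that the samples are orderly up to $\min\{t,T'\}$. This has probability at least $1-3\delta/4$.

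From a fresh start, nobody leaves before the first rest state. All aspirations in that state equal $1$, so nobody is satisfied and the state is sound. By Claim 3.4, after $K$ rounds the matching is $\kappa$ and everyone is satisfied. Later rounds change nothing except for locks. If $t\le T'$, it follows that $\mu^t=\kappa$.

If $t>T'$, then at time $T'$ the state is aligned with matching $\kappa$ and every acceptor has locked. From then on, a proposer is always accepted by his partner in $\kappa$ and rejected by everyone else, so his state never changes. Thus $\mu^t=\kappa$ unless somebody experiments or abstains at time $t$. That has probability at most $2n\varepsilon<\delta/4$. ∎

### E. Proof of Corollary 1

Ashlagi, Kanoria, and Leshno [10] show that, with probability tending to one, the matched agents on the long side have average rank at least $(1-o(1))n/\ln n$ in every stable matching. This gives the lower bound.

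Let $A$ be the acceptor who is unmatched in $\mu^*$. Then $\kappa_A=\emptyset$ by Claim 1.1, and $\kappa\succeq D(\{A\})$ by Claim 1.2. The latter is the acceptor-optimal stable matching of the balanced market without $A$.

For each fixed deleted acceptor, the sum of the acceptors' ranks in that matching equals the number of offers in deferred acceptance. This number is stochastically dominated by the time needed to collect $n$ coupons [20]. It therefore exceeds $\lceil3n\ln n\rceil$ with probability at most $ne^{-3\ln n}=n^{-2}$. A union bound over the $n+1$ possible choices of $A$ completes the proof. ∎
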